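# The log log K Battery Threshold for Gaussian Multiple-Access Channels with Offline Energy Harvesting and Clustered Energy Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Chen and Fan showed that, with infinite batteries, the capacity region of a Gaussian multiple-access channel (MAC) with energy harvesting and energy cooperation depends only on the mean arrivals. We determine how far the batteries can be reduced when the number of users $K$ is large. The users form independent, identical clusters of fixed size and exchange energy, with loss, inside their clusters. Arrivals are bounded, i.i.d. in time, and can be arbitrarily small throughout a cluster. They are known in advance to the transmitters but are unknown to the receiver. For battery sizes $B$ bounded away from zero, we find the region of total rates of the user classes up to an additive $o(1)$. We show that 1) mean arrivals are replaced by their log-Laplace transforms at $(\ln\ln K)/B$; 2) the infinite-battery region is approached if and only if $B/\ln\ln K\to\infty$; 3) if $B$ is fixed and a cluster harvests nothing with positive probability, the sum capacity falls by $\frac12\ln\ln\ln K+O(1)$ nats.

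**Index Terms:** Multiple-access channel, energy harvesting, energy cooperation, finite battery, interference alignment, sumset inequalities.

## I. Introduction

The uplink of an energy harvesting sensor network has many transmitters, each with a small battery. Nearby nodes may also pass energy to one another, which is known as energy cooperation. Dong, Chen and Fan [1] found the capacity region of the resulting Gaussian MAC with infinite batteries, and concluded that fluctuations of the harvested energy cost nothing. Their power control policies are offline and centralized: a policy may depend on the arrivals of all users in all slots [1, Definition 1].

This paper keeps that knowledge at the transmitters and asks how large the batteries must be for the conclusion to survive. A user that runs out of energy departs from its codeword. The receiver does not know when this happens, so the departures of many users add up to interference.

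We study a network of many independent copies of a fixed cooperating cluster, with bounded arrivals that can be arbitrarily small. First, we show that the users can *align their shortages* in one subspace, which the receiver discards. Giving up a fraction $\delta$ of the dimensions costs about $\frac\delta2\ln K$ nats. Each user can therefore be silent in almost a fraction $1/\ln K$ of the slots, and a battery of order $\ln\ln K$ provides this reliability.

Second, we prove that no code does asymptotically better. The converse allows every encoder to know every past and future arrival. Its main tool is a dimension-free inequality showing that an equal-gain sum of many symmetric signals carries at least a third of the information in a sum with geometrically increasing gains. The two bounds meet up to $o(1)$.

### A. Related Works

Ozel and Ulukus [2] found the single-user capacity with an infinite battery, and Gurakan *et al.* [3] introduced energy cooperation. Shaviv, Nguyen and Özgür [4] determined the single-user finite-battery capacity within a constant.

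The closest work is that of Inan, Shaviv and Özgür [5] on the finite-battery MAC with causal encoders and no cooperation. Their bounds differ by $1.77$ bits when the receiver knows the arrivals, and by $2.85+K$ bits when it does not [5, Proposition 2 and Theorem 4]. They suggest that independent arrivals may cause a real penalty in the latter case. Their inner bound and the infinite-battery outer bound also apply to offline encoders, and we know of no sharper published bounds for that setting. Under our assumptions, we reduce this gap from order $K$ to $o(1)$.

Several ingredients come from elsewhere.

- The normalized log-Laplace transform is the effective capacity of queueing theory [6].
- Reserving dimensions to meet amplitude constraints is tone reservation [7], whose link to Kashin's theorem appears in [8], [9]. Aligning the effects of different users' states is the idea behind lattice strategies for the dirty MAC [10].
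- Our inequality uses the entropy sumset calculus [11] and a rotation argument for symmetric variables (cf. [12]). It is related to bounds on sums of dilates [13], [14]. Here we need a form with a fixed noise level, no additive term proportional to the dimension, and tolerance for weak dependence.
- Removing dependence by conditioning on a few random variables is the pinning argument of [15], [16].

*Notation:* Rates are in nats. We write $\Phi=\{1,\dots,m\}$ and $R(S)=\sum_{j\in S}R_j$. For a window $w$ of consecutive slots, $\|x\|_w^2=\sum_{t\in w}x(t)^2$. The distance between two regions is their Hausdorff distance in the maximum norm.

## II. System Model

There are $G$ clusters of $m$ users, so $K=mG$. User $k=(g,j)$ belongs to cluster $g$ and to *class* $j$, and has gain $h_k=h_j>0$. The receiver observes
$$Y(t)=\sum_k h_kx_k(t)+Z(t),\qquad t=1,\dots,n,$$
where the noise is i.i.d. standard Gaussian. Each cluster is an $m$-user network of the kind studied in [1]. Its parameters stay fixed as $G$ grows, except for the battery size. The case $m=1$ is the MAC without cooperation.

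### A. Energy Harvesting Model

Let $e_g(t)\in\mathbb R^m$ be the energy harvested by cluster $g$ in slot $t$, and let $\mathbf E$ be the array of all arrivals. We assume the following throughout.

- **A1.** Every battery starts empty and has size $B\ge B_0$, where $B_0>0$ is fixed.
- **A2.** The vectors $e_g(t)$ are i.i.d. over $g$ and $t$. They are copies of a vector $e\in[0,e_{\max}]^m$ whose mean $\bar e$ has positive entries. The entries of $e$ may be dependent.
- **A3.** The zero vector lies in the support of $e$.

### B. Energy Cooperation Model

If user $j$ of a cluster sends energy $\delta_{jl}\ge0$ to user $l$ of that cluster, then $\alpha_{jl}\delta_{jl}$ arrives, where $\alpha_{jl}\in[0,1]$. Energy may be relayed or discarded. The battery levels $b_j(t)\in[0,B]$ of each cluster must thus satisfy
$$b_j(t)\le b_j(t-1)+e_j(t)-x_j(t)^2-\sum_{l\ne j}\big(\delta_{jl}(t)-\alpha_{lj}\delta_{lj}(t)\big).\tag{1}$$

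Define the polytope of *energy prices*
$$\Lambda=\Big\{\lambda\ge0:\ \sum_j\lambda_j=1,\ \ \lambda_j\ge\alpha_{jl}\lambda_l\text{ for all }j\neq l\Big\},$$
and let $\mathcal V$ be its vertex set. It contains the uniform vector. No transfer increases the total value of the energy at these prices. Hence (1) gives, for every $\lambda\in\Lambda$ and every window $w$,
$$\sum_j\lambda_j\|x_{g,j}\|_w^2\le B+\sum_{t\in w}\lambda\cdot e_g(t).\tag{2}$$
The term $B$ can be omitted if $w$ starts at slot 1.

Conversely, by Farkas' lemma, transfers can turn an energy vector $y$ into one that dominates $y'$ if and only if
$$\lambda\cdot y\ge\lambda\cdot y'\quad\text{for all }\lambda\in\Lambda.\tag{3}$$

### C. Offline Codes

**Definition 1.** An *offline code* has independent uniform messages $W=(W_k)$, independent of $\mathbf E$, encoders $x_k=f_k(W_k,\mathbf E)\in\mathbb R^n$, and a decoder that sees only $Y$. For all messages and almost all $\mathbf E$, some choice of transfers and battery levels must satisfy (1).

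As in [1], no encoder learns another user's message through the transfers.

**Definition 2.** The *class rate* $R_j$ is the total rate of the $G$ users of class $j$. The capacity region $\mathcal C(G,B)\subset\mathbb R_+^m$ is the closure of the set of class rate vectors achievable with vanishing average error probability as $n\to\infty$, with $G$ and $B$ fixed.

## III. The Capacity Regions

### A. Gaussian MAC with Effective Power Constraints

For $\theta>0$, put
$$\psi_\lambda(\theta)=-\ln\mathbb E\exp(-\theta\,\lambda\cdot e),\qquad \rho_\lambda(\theta)=\psi_\lambda(\theta)/\theta,$$
and let $\rho_\lambda(0)=\lambda\cdot\bar e$. Define
$$\mathcal P(\theta)=\{p\ge0:\ \lambda\cdot p\le\rho_\lambda(\theta)\text{ for all }\lambda\in\mathcal V\},$$
$$\mathcal R(\theta)=\bigcup_{p\in\mathcal P(\theta)}\Big\{R\ge0:\ R(S)\le\tfrac12\ln\Big(1+G\sum_{j\in S}h_j^2p_j\Big)\text{ for all }S\subseteq\Phi\Big\}.$$
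By (3), $\mathcal P(0)$ consists of the powers obtainable from $\bar e$ by transfers. Thus $\mathcal R(0)$ is the infinite-battery region of [1, Theorem 2], written for class rates.

By A2 and A3, $\lambda\cdot e$ is nonconstant and has essential infimum zero. Therefore $\psi_\lambda$ is increasing and strictly concave, and $\rho_\lambda$ decreases strictly and continuously from $\lambda\cdot\bar e$ to $0$.

### B. Gaussian MAC with Finite Batteries

**Theorem 1.** *Fix $m$, the gains, the efficiencies, $B_0$ and the law of $e$, and assume A1–A3. For offline codes,*
$$\lim_{G\to\infty}\ \sup_{B\ge B_0}\ \operatorname{dist}\Big(\mathcal C(G,B),\ \mathcal R\Big(\frac{\ln\ln G}{B}\Big)\Big)=0.$$
*For achievability, each user needs to know only the arrivals of its own cluster, at most $(\ln G)^5$ slots ahead.*

*Proof:* See Appendix A. ∎

Let $P(\theta)=\max\{\sum_jh_j^2p_j:p\in\mathcal P(\theta)\}$, which is a linear program in $m$ variables. Theorem 1 gives the sum capacity
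$$C_{\rm sum}=\tfrac12\ln\Big(G\,P\Big(\frac{\ln\ln G}{B}\Big)\Big)+o(1).\tag{4}$$

**Corollary 1.** *Under the assumptions of Theorem 1, let $B$ depend on $G$.*

1. *The distance between $\mathcal C(G,B)$ and $\mathcal R(0)$ tends to zero if and only if $B/\ln\ln G\to\infty$.*
2. *If $\Pr(e=0)>0$ and $B=o(\ln\ln G)$, then*
$$C_{\rm sum}=\tfrac12\ln G-\tfrac12\ln\ln\ln G+\tfrac12\ln(BP_\infty)+o(1),$$
*where $P_\infty=\max\{\sum_jh_j^2p_j:\ p\ge0,\ \lambda\cdot p\le-\ln\Pr(\lambda\cdot e=0)\text{ for all }\lambda\in\mathcal V\}$.*

*Proof:* If $\theta\to0$, then $(1-o(1))\mathcal P(0)\subseteq\mathcal P(\theta)\subseteq\mathcal P(0)$. If $\theta\ge\theta_1>0$ along a subsequence, then $P(\theta)\le P(\theta_1)<P(0)$, since each of the finitely many constraints tightens strictly. This proves the first part. For the second, $\psi_\lambda(\theta)\to-\ln\Pr(\lambda\cdot e=0)\in(0,\infty)$ as $\theta\to\infty$. Hence $\theta P(\theta)\to P_\infty$, and (4) applies. ∎

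**Remark 1.** Suppose all users have unit gain and i.i.d. arrivals with $\Pr(e_j=0)=q_0>0$. With infinite batteries, cooperation adds nothing to the sum capacity. With a fixed battery, $P_\infty=m\ln(1/q_0)$ without transfers, whereas $P_\infty=m^2\ln(1/q_0)$ if all efficiencies are positive. Cooperation then adds $\frac12\ln m+o(1)$ nats, however small the fixed efficiencies are.

**Remark 2.** Causal codes are offline codes, so the outer bound applies to them too. We do not claim that it is tight for causal codes.

### C. Equal and Geometric Gains

For a random vector $Q\in\mathbb R^n$ and side information $\Omega$, define
$$F(Q|\Omega)=I(Q;Q+Z\mid\Omega)=h(Q+Z\mid\Omega)-h(Z),$$
where $Z$ is standard Gaussian and independent of all other variables. The converse rests on the following inequality.

**Theorem 2.** *Let $a\ge0$ be an integer, let $N=12^{a+1}$, and let $U_0,\dots,U_{N-1}\in\mathbb R^n$ be square-integrable. Suppose that*

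- *$F(\sum_ic_iU_i|\Omega)$ is unchanged by permutations and sign changes of the coefficients $c_i$;*
- *any two disjoint subfamilies of the $U_i$ have mutual information at most $\tau$ given $\Omega$.*

*Then, for every $\mathcal I\subseteq\{0,\dots,a\}$,*
$$F\Big(\sum_{i\in\mathcal I}2^iU_i\,\Big|\,\Omega\Big)\le3F\Big(\sum_{i=0}^{N-1}U_i\,\Big|\,\Omega\Big)+8(a+1)\tau.$$

*Proof:* See Appendix B. ∎

For i.i.d. symmetric vectors, the hypotheses hold with $\tau=0$. The terms of a sum with widely separated gains can be read off approximately, like digits. Thus, if the equal-gain sum carries little information, an approximate description of a single term needs much less. We will show that it needs too little to reveal when that user is short of energy.

## IV. Example

Let each cluster be the two-user network of [1, Section IV]. We take amplitude gains $0.8$ and $1.5$, efficiencies $\alpha_{12}=0.8$ and $\alpha_{21}=0.5$, and independent arrivals uniform on $(0,2)$ and $(0,4)$.

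The vertices of $\Lambda$ are $\lambda=(4/9,5/9)$ and $\lambda'=(2/3,1/3)$. Under the first constraint alone, the best power vector is $(0,\frac95\rho_\lambda)$. It also meets the second constraint, because $\lambda'\ge\frac35\lambda$ and concavity give $\rho_{\lambda'}\ge\frac35\rho_\lambda$. Hence
$$P(\theta)=\frac{4.05}{\theta}\Big[u\Big(\frac{8\theta}9\Big)+u\Big(\frac{20\theta}9\Big)\Big],\qquad u(x)=\ln\frac{x}{1-\exp(-x)},$$
and $P(0)=6.3$. The limiting loss of sum capacity is $\frac12\ln(P(0)/P(\theta))$:

| $B/\ln\ln G$ | 10 | 1 | 0.1 |
|---|---|---|---|
| Loss as $G\to\infty$ (nats) | 0.008 | 0.080 | 0.540 |

These values are limits. We have not estimated how large $G$ must be for them to be accurate.

## V. Conclusion

For offline codes in a network of many fixed-size clusters satisfying A1–A3, the infinite-battery region of [1] remains asymptotically valid exactly when $B$ grows faster than $\ln\ln K$. At and below that scale, the class rate region is determined by the log-Laplace transform of the arrivals at the extreme energy prices. Clusters whose size grows with $K$ are not covered by our results.

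## Appendix A: Proof of Theorem 1

Put $\ell=\ln G$ and $\theta=(\ln\ell)/B$. Fix $\varepsilon\in(0,1/4)$, and choose $\theta_0>0$ with $(1-\varepsilon)\mathcal P(0)\subseteq\mathcal P(\theta_0)$.

Positive constants $c$ and implied constants may depend on $\varepsilon$ and on the fixed parameters. They do not depend on $G$, $B$, $n$ or the code. We take $G$ large. The properties in Section III-A give, for $\lambda\in\mathcal V$ and $\theta_0/2\le\theta'\le2(\ln\ell)/B_0$,
$$c\le\psi_\lambda(\theta')=o(\ln\ell),\qquad\rho_\lambda(\theta')\ge c/\ln\ell.\tag{5}$$

If $R$ violates the constraints of a polymatroid by at most $\eta$, then $(R-\eta\mathbf 1)^+$ satisfies them. It is therefore enough to match the constraints in both directions up to an absolute constant times $\varepsilon$.

We use three elementary properties of $F$.

- **(F1)** $F(tQ|\Omega)$ is nonnegative, even in $t$, and nondecreasing in $|t|$. Adding a function of $\Omega$ to $Q$ does not change it.
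- **(F2)** $0\le F(Q|\Omega)-F(Q|\Omega,\Theta)=I(\Theta;Q+Z|\Omega)\le I(\Theta;Q|\Omega)$.
- **(F3)** $F\big((Q_1+Q_2+Q_3)/\sqrt3\,\big|\,\Omega\big)\le\sum_iF(Q_i|\Omega)$, whatever the dependence among the $Q_i$.

For (F3), observe the $Q_i$ through independent noises, add the outputs, and apply data processing.

### A. Capacity Region Outer Bound

Let $R$ be achievable. Take a code of large length $n\ge\ell$ from a sequence achieving it, and define
$$p_j=\frac1{Gn}\sum_g\mathbb E\big\|x_{g,j}-\mathbb E[x_{g,j}|\mathbf E]\big\|^2.$$
By (2), $p\in\mathcal P(0)$. The inputs are independent given $\mathbf E$. Giving the receiver $\mathbf E$ and the messages of the classes outside $S$, we get from Fano's inequality
$$R(S)\le\tfrac12\ln\Big(1+G\sum_{j\in S}h_j^2p_j\Big)+\varepsilon\quad\text{for all }S\subseteq\Phi.$$
It thus suffices to prove
$$(1-\varepsilon)^3p\in\mathcal P(\theta).\tag{6}$$

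This is immediate if $\theta\le\theta_0$, so assume $\theta>\theta_0$. If $R(\Phi)\le\ell/2-\ln\ell$, then already $R\in\mathcal R(\theta)$, because $(c/\ln\ell)\mathbf 1\in\mathcal P(\theta)$. So assume also that $R(\Phi)>\ell/2-\ln\ell$.

By (2) with uniform prices, all inputs satisfy
$$x_k(t)^2\le A^2:=m(B+e_{\max})=O(\ln\ell).$$
Fix $\lambda\in\mathcal V$. We prove the constraint of (6) belonging to $\lambda$ in five steps.

**Step 1: The arrivals cause little interference.** Let $X=\sum_kh_kx_k$, and let $J$ be $\mathbb E[X|\mathbf E]$ with its entries rounded to integers. Then $J$ is independent of $W$ and takes $\exp(O(n\ell))$ values. Fano's inequality gives
$$n(R(\Phi)-\varepsilon)\le I(W;Y|J)=F(X|J)-F(X|W,J).$$
Since $\mathbb E\|X-J\|^2\le n(1+G\sum_jh_j^2p_j)$, we have $F(X|J)\le n\ell/2+O(n)$. Hence
$$F(X|W,J)\le2n\ln\ell.\tag{7}$$

**Step 2: Droughts are not too rare.** Put $\theta'=(1-\varepsilon)\theta$ and $\rho=\rho_\lambda(\theta')$. For one cluster, consider the walk
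$$\Sigma_t=\sum_{u\le t}\big(\rho-\lambda\cdot e_g(u)\big).$$
Since $\mathbb E\exp(\theta'\Sigma_1)=1$, we may tilt each increment by the density $\exp(\theta'\Sigma_1)$. The tilted drift is
$$\big(\psi_\lambda(\theta')-\theta'\psi'_\lambda(\theta')\big)/\theta'\ge c/\theta',$$
because the numerator is positive and increasing in $\theta'$.

When the walk first reaches $B$, its value is at most $B+\rho$. By Wald's identity and (5), the tilted mean of this passage time is at most $\theta'(B+\rho)/c=O(\ln\ell)$. So the tilted walk reaches $B$ by some time $L_0=O(\ln\ell)$ with probability at least $1/2$. Undoing the tilt, the original walk does so with probability at least
$$\tfrac12\exp(-\theta'(B+\rho))=\ell^{-1+\varepsilon-o(1)}.$$
Consequently, some $L\le L_0$ satisfies
$$q:=\Pr(\Sigma_L\ge B)\ge\ell^{-1+\varepsilon/2}.\tag{8}$$

Divide time into $\lfloor n/L\rfloor$ windows of length $L$, ignoring the remainder. Let $\chi_{g,w}$ indicate the *drought* event $B+\sum_{t\in w}\lambda\cdot e_g(t)\le L\rho$, and write $\chi_g=(\chi_{g,w})_w$. These indicators are i.i.d. with mean $q$. By (2),
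$$\chi_{g,w}=1\quad\Longrightarrow\quad\sum_j\lambda_j\|x_{g,j}\|_w^2\le L\rho.\tag{9}$$

**Step 3: Symmetrization and pinning.** Let $W'$ be an independent copy of $W$, and put
$$\Delta_k=f_k(W_k,\mathbf E)-f_k(W'_k,\mathbf E).$$
Let $\bar\Delta_k$ be $h_k\Delta_k/\sqrt3$ with its entries rounded toward zero to multiples of $1/G$.

For a set $\mathcal A$ of at most $G/2$ users, let $X^{\mathcal A}$ be the noiseless output when the users in $\mathcal A$ switch to their messages in $W'$. Then
$$\sum_{k\in\mathcal A}\bar\Delta_k=(X-X^{\mathcal A}+\zeta)/\sqrt3,\qquad\|\zeta\|_\infty\le1.$$
Both $F(X|W,W',J)$ and $F(X^{\mathcal A}|W,W',J)$ equal the left side of (7). So (F3) gives
$$F\Big(\sum_{k\in\mathcal A}\bar\Delta_k\,\Big|\,W,W',J\Big)=O(n\ln\ell).\tag{10}$$

Let $\pi(0),\dots,\pi(K-1)$ be an independent uniform ordering of the users. Let $V_i$ be the pair $(\bar\Delta_k,\chi_g)$ for the user $k=(g,j)=\pi(i)$. It takes $\exp(O(n\ell))$ values. Put
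$$\Omega_0=(W,W',J,\pi),\qquad\eta_i=H(V_i|\Omega_0,V_0,\dots,V_{i-1}).$$
Permuting the positions of $\pi$ preserves the underlying law and the information in $\Omega_0$. Therefore $H(V_{i'}|\Omega_0,V_0,\dots,V_{i-1})=\eta_i$ for every $i'\ge i$, and $\eta_i$ is nonincreasing.

Let $N=12^{a+1}$ be the largest power of 12 not exceeding $G^{1/4}$. Some $r\in\{0,N,\dots,(N^2-1)N\}$ satisfies $\eta_r-\eta_{r+N}\le\eta_0/N^2$. With $\Omega=(\Omega_0,V_0,\dots,V_{r-1})$, the chain rule gives
$$\sum_{i=0}^{N-1}H(V_{r+i}|\Omega)-H(V_r,\dots,V_{r+N-1}|\Omega)\le\tau:=\frac{\eta_0}N=O(n\ell G^{-1/4}).\tag{11}$$
In particular, disjoint subfamilies of $V_r,\dots,V_{r+N-1}$ have mutual information at most $\tau$ given $\Omega$.

Set $U_i=\bar\Delta_{\pi(r+i)}$. Permuting the positions $r,\dots,r+N-1$ of $\pi$ permutes the $U_i$. Exchanging $W_k$ and $W'_k$ for $k=\pi(r+i)$ negates $U_i$ alone. Both operations preserve the underlying law and the information in $\Omega$. Theorem 2 therefore applies, and with (10) and (F2) it yields
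$$F\Big(\sum_{i\in\mathcal I}2^iU_i\,\Big|\,\Omega\Big)=O(n\ln\ell)\quad\text{for all }\mathcal I\subseteq\{0,\dots,a\}.\tag{12}$$

**Step 4: An accurate estimate that says little about droughts.** Let $d=\lceil\log_2\ell\rceil$ and $s=\lfloor a/d\rfloor\ge c\ell/\ln\ell$. Define $Q_i=\sum_{u=0}^i2^{du}U_{du}$. For $1\le i\le s$, (F2) and (11) give
$$\begin{aligned}I(V_{r+di};Q_i+Z|\Omega)&=F(Q_i|\Omega)-F(Q_{i-1}|\Omega,V_{r+di})\\&\le F(Q_i|\Omega)-F(Q_{i-1}|\Omega)+\tau.\end{aligned}$$
Summing and using (12), we find an $i\ge1$ for which
$$I(V_{r+di};Q_i+Z|\Omega)=O\big(n(\ln\ell)^2/\ell\big).\tag{13}$$

Let $\kappa=\pi(r+di)$, which is a uniformly random user. Let $\hat\Delta$ be $\sqrt3\,h_\kappa^{-1}2^{-di}(Q_i+Z)$ with its entries clipped to $[-2A,2A]$. The coefficients of the lower terms of $2^{-di}Q_i$ sum to $O(1/\ell)$, so
$$|\hat\Delta(t)-\Delta_\kappa(t)|=O\big((A+|Z(t)|)/\ell\big)\quad\text{for every }t.\tag{14}$$

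Let $\chi$ be the drought sequence of the cluster of $\kappa$. It is independent of $(W,W',\pi)$. Given $W$, $W'$ and $\pi(0),\dots,\pi(r-1)$, the tuple $\Xi=(J,V_0,\dots,V_{r-1})$ is a function of $\mathbf E$ with entropy $O((r+1)n\ell)$. Under the same conditioning, independence of the clusters gives $\sum_gI(\chi_g;\Xi)\le H(\Xi)$. Also, $\kappa$ is independent of $\mathbf E$ and falls in any one cluster with probability at most $m/(K-r)$. Since $r\le G^{3/4}$, it follows that
$$I(\chi;\Omega)=O(n\ell G^{-1/4}).$$
Now $\chi$ is a component of $V_{r+di}$, and $(\hat\Delta,\kappa)$ is a function of $(\Omega,Q_i+Z)$. Using (13) and the independence of the entries $\chi_w$ of $\chi$, we obtain
$$\sum_wI(\chi_w;\hat\Delta,\kappa)\le I(\chi;\hat\Delta,\kappa)=O\big(n(\ln\ell)^2/\ell\big).\tag{15}$$

**Step 5: The average power cannot much exceed the drought power.** Let $j(\kappa)$ be the class of $\kappa$, and put
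$$y_w=\lambda_{j(\kappa)}\|\hat\Delta\|_w^2,\qquad y_w^*=\lambda_{j(\kappa)}\|\Delta_\kappa\|_w^2.$$
Both lie in $[0,M]$, where $M=4A^2L=O((\ln\ell)^2)$.

Apply the Donsker–Varadhan inequality to the function $-\varepsilon\chi_wy_w/M$. Since $1-\exp(-x)\ge(1-\varepsilon)x$ on $[0,\varepsilon]$,
$$\begin{aligned}I(\chi_w;\hat\Delta,\kappa)&\ge-\frac\varepsilon M\mathbb E[\chi_wy_w]-\ln\Big(1-q\,\mathbb E\big[1-\exp(-\varepsilon y_w/M)\big]\Big)\\&\ge\frac{\varepsilon q}M\Big((1-\varepsilon)\mathbb Ey_w-\mathbb E[y_w|\chi_w=1]\Big).\end{aligned}\tag{16}$$
The noise $Z$ is independent of $\chi$. By (14), replacing $y_w$ with $y_w^*$ therefore changes each of the last two expectations by $O(M/\ell)$.

Given $\mathbf E$, the vector $\Delta_k$ is the difference of two independent copies of $x_k$. Its conditional second moment is twice the conditional variance of $x_k$. The definition of $p$ and (9) thus give
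$$\sum_w\mathbb Ey_w^*=\frac{2n}m\lambda\cdot p-O(M),\qquad\mathbb E[y_w^*|\chi_w=1]\le\frac{2L\rho}m.$$
Summing (16) over $w$, and using (8) and (15), we get
$$(1-\varepsilon)\lambda\cdot p\le\rho+O\big((\ln\ell)^4\ell^{-\varepsilon/2}\big)\le\frac\rho{1-\varepsilon},$$
where the last step uses (5). Finally, $\rho\le\rho_\lambda(\theta)/(1-\varepsilon)$ because $\psi_\lambda$ is increasing. This proves (6).

### B. Achievability

Let $p\in\mathcal P(\theta)$. If $\theta<\theta_0$, use only $(\ln\ell)/\theta_0$ units of each battery and replace $p$ with $(1-\varepsilon)p$. We may therefore assume $\theta\ge\theta_0$, so that $B=O(\ln\ell)$.

**Step 1: Constant power with rare silences.** Put
$$\theta'=\theta/(1-\varepsilon)^2,\qquad p'=(1-\varepsilon)^4p.$$
Then $\theta'\lambda\cdot p'\le(1-\varepsilon)^2\psi_\lambda(\theta')$ for $\lambda\in\mathcal V$. Let $c_0=\min_{\lambda\in\mathcal V}\psi_\lambda(\theta_0)$, and fix an integer $T\ge1$ with $|\mathcal V|\exp(-T\varepsilon c_0/2)\le1$.

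Let $\tilde e$ be $e$ with each entry capped at $\sigma=\varepsilon B/((m+1)T)$. If $\lambda_*$ is the smallest positive entry of $\lambda$, then
$$\mathbb E\exp(-\theta'\lambda\cdot\tilde e)\le\exp(-\psi_\lambda(\theta'))+\exp(-\theta'\sigma\lambda_*)\le\exp(-(1-\varepsilon)\psi_\lambda(\theta')).$$
The last inequality follows from (5) and $\theta'\sigma\ge c\ln\ell$. Hence
$$\mathbb E\exp\big(\theta'\lambda\cdot(p'-\tilde e)\big)\le\exp(-\varepsilon c_0/2)\quad\text{for }\lambda\in\mathcal V.\tag{17}$$
By Jensen's inequality, $\lambda\cdot p'\le\sigma$ on $\mathcal V$, and hence on $\Lambda$. Uniform prices give $p'_j\le m\sigma$.

Each cluster works in *batches* of $T$ slots and keeps only the capped arrivals. Define
$$\gamma_i=\max_{\lambda\in\mathcal V}\sum_{t\in\text{batch }i}\lambda\cdot(p'-\tilde e_g(t)),\qquad D_0=0,\qquad D_i=(D_{i-1}+\gamma_i)^+.$$
By (17), $\mathbb E\exp(\theta'\gamma_i)\le1$. Moreover, $D_i$ has the law of the maximum of the partial sums of $\gamma_1,\dots,\gamma_i$, including the empty sum. The maximal inequality for nonnegative supermartingales gives
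$$\Pr\big(D_i>(1-\varepsilon)B\big)\le\exp(-\theta'(1-\varepsilon)B)\le\ell^{-1-\varepsilon}.\tag{18}$$

Call batch $i$ *active* if $D_{i-1}\le(1-\varepsilon)B$. In an active batch, user $j$ draws energy $p'_j$ in every slot and discards what it does not transmit. In other batches the cluster is silent.

Suppose every battery initially holds $B-T\sigma$. We claim that every battery can be made to hold
$$\beta_i=(B-T\sigma-D_i)^+$$
after batch $i$. Assume this for $i-1$. No battery overflows during batch $i$, since it gains at most $T\sigma$. If the batch is active, then $\beta_{i-1}\ge mT\sigma\ge Tp'_j$, so no battery runs out. In either case, the final vector of levels $y\ge0$ satisfies
$$\lambda\cdot y\ge\beta_{i-1}-\gamma_i\ge B-T\sigma-D_i\quad\text{for all }\lambda\in\Lambda.$$
By (3), transfers in the last slot bring every battery to at least $\beta_i$. Discarding the excess proves the claim.

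An *epoch* consists of $\lceil\ell\rceil$ silent charging slots followed by $\lceil\ell^{2+\varepsilon}\rceil$ batches. Charging uses uncapped arrivals. By Hoeffding's inequality, it brings all batteries of a cluster to $B-T\sigma$ except with probability $m\exp(-c\ell)$. If it fails, that cluster is silent for the epoch. Batteries are emptied after each epoch, so the epochs are i.i.d. By (18), the expected fraction of silent slots is at most $3\ell^{-1-\varepsilon}$.

A *frame* consists of $\lceil\ell^{2+2\varepsilon}\rceil$ epochs. Its length $\nu$ lies between $\ell^4$ and $\ell^5$. Call a frame *good* if every cluster has at most $6\nu\ell^{-1-\varepsilon}$ silent slots. The Chernoff bound and a union bound give
$$\Pr(\text{frame is not good})\le G\exp(-\ell^{1+\varepsilon})\le1/G.\tag{19}$$

**Step 2: Aligning the shortages.** We use the Kashin–Garnaev–Gluskin theorem [17]. It states that, for an absolute constant $C$ and all $1\le\nu_0<\nu$, there is a subspace $\mathcal H\subset\mathbb R^\nu$ of codimension $\nu_0$ with
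$$\|y\|_2\le C\sqrt{\frac{1+\ln(\nu/\nu_0)}{\nu_0}}\ \|y\|_1\quad\text{for all }y\in\mathcal H.$$
Take $\nu_0=\lceil\nu\ell^{-1-\varepsilon/2}\rceil$, and let $\Pi$ be the orthogonal projection onto $\mathcal H$.

Let $\mathcal S$ be any set of at most $6\nu\ell^{-1-\varepsilon}$ slots. For $y\in\mathcal H$ and large $G$,
$$\|y_{\mathcal S}\|_1\le\sqrt{|\mathcal S|}\,\|y\|_2\le\varepsilon\|y\|_1.$$
So, for any $\xi\in[-1,1]^\nu$, the functional $y\mapsto(1-\varepsilon)\xi\cdot y$ is dominated on $\mathcal H$ by the seminorm $\|y_{\mathcal S^c}\|_1$. By the Hahn–Banach theorem, there is a vector $\xi'$ with
$$\xi'_{\mathcal S}=0,\qquad\|\xi'\|_\infty\le1,\qquad\Pi\xi'=(1-\varepsilon)\Pi\xi.\tag{20}$$
We choose the solution of least Euclidean norm.

At the start of a frame, user $k=(g,j)$ computes the silent set $\mathcal S$ of its cluster. This is the only use of future arrivals. To send a symbol $\xi_k\in[-1,1]^\nu$, it transmits $\sqrt{p'_j}\,\xi'_k$, or zero if $\mathcal S$ is too large. The energy constraints always hold. In a good frame,
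$$\Pi Y=\Pi\Big((1-\varepsilon)\sum_{g,j}h_j\sqrt{p'_j}\,\xi_{g,j}+Z\Big),$$
which does not depend on the arrivals.

**Step 3: The rates.** The frames form a memoryless MAC with inputs $\xi_k$. Let all input entries be independent and uniform on $\{x:1-\varepsilon\le|x|\le1\}$. For $S\subseteq\Phi$, let $\xi_S$ denote the inputs of the classes in $S$, and put
$$Y_S=(1-\varepsilon)\sum_g\sum_{j\in S}h_j\sqrt{p'_j}\,\xi_{g,j}+Z.$$
Its entries are i.i.d. with a variance $v$ satisfying
$$v\ge1+(1-\varepsilon)^8G\sum_{j\in S}h_j^2p_j,\qquad\ln v=O(\ell).$$

By the entropic central limit theorem [18], the entropy of a normalized sum of i.i.d. variables with finite variance and finite differential entropy converges to the Gaussian entropy. Apply it to each class, and then apply the entropy power inequality to the classes and the noise. Uniformly in $p$, this gives
$$h(Y_S)\ge\frac\nu2\ln(2\pi\mathrm e\,v)-o(\nu).$$
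The component of $Y_S$ in $\mathcal H^\perp$ has entropy at most $\frac{\nu_0}2\ln(2\pi\mathrm e\,v)$. By subadditivity of entropy, and since $\nu_0\ell=o(\nu)$,
$$I(\xi_S;\Pi Y_S)\ge\frac{\nu-\nu_0}2\ln v-o(\nu)=\frac\nu2\ln v-o(\nu).$$

The indicator of a good frame is independent of the inputs and the noise. Conditioning on it changes mutual information by at most $\ln2$. With (19), we obtain
$$\frac1\nu I(\xi_S;Y|\xi_{S^c})\ge\frac12\ln\Big(1+(1-\varepsilon)^8G\sum_{j\in S}h_j^2p_j\Big)-o(1).$$
The left side is the rank function of a polymatroid on $\Phi$. Successive decoding, class by class, and time sharing achieve all of its points. Since $\varepsilon$ is arbitrary, this and the outer bound prove Theorem 1. ∎

## Appendix B: Proof of Theorem 2

All quantities are conditioned on $\Omega$, which we omit.

Let $Q,Q',Q''$ be linear combinations of pairwise disjoint subfamilies of the $U_i$. By (F1) and (F2),
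$$F(Q)\le F(Q|Q')+\tau=F(Q+Q'|Q')+\tau\le F(Q+Q')+\tau.\tag{21}$$
We also have approximate submodularity:
$$\begin{aligned}F(Q+Q'+Q'')-F(Q+Q')&\le I(Q'';Q+Q'+Q''+Z)\\&\le I(Q'';Q'+Q''+Z)+I(Q;Q',Q'')\\&\le F(Q'+Q'')-F(Q')+2\tau.\end{aligned}\tag{22}$$

Next, let $P$ and $P'$ be arbitrary, and suppose that $P$ is a function of $\Theta$. For independent standard Gaussian noises,
$$h(P+Z_1,P'+Z_2)\ge h(P+Z_1)+h(P'+Z_2|\Theta).$$
A rotation by $45^\circ$ preserves both the joint entropy and the law of the noises. Subadditivity after the rotation gives
$$F(P)+F(P'|\Theta)\le F\Big(\frac{P+P'}{\sqrt2}\Big)+F\Big(\frac{P-P'}{\sqrt2}\Big).\tag{23}$$

Let $\phi(t,k)$ be the value of $F$ at $t$ times a signed sum of $k$ distinct $U_i$. By hypothesis, it does not depend on the indices or the signs. Apply (23) to two disjoint sums of $k$ terms with coefficient $\sqrt2\,t$, taking $\Theta=P$. With (F2), this gives
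$$\phi(\sqrt2\,t,k)\le\phi(t,2k)+\tau/2\qquad(2k\le N).\tag{24}$$
Put $\phi_i=\phi(2^i,3^i)$. Applying (24) a total of $2(a+1)$ times yields
$$\phi_{a+1}\le\phi(1,N)+(a+1)\tau.\tag{25}$$

For $0\le i\le a$, let $T_i$ be $2^i$ times a sum of $3^i$ of the vectors, one of which is $U_i$. Choose these index sets to be disjoint. For $i<a$, let $T'_{i+1}$ have the same form as $T_{i+1}$, on indices not used by $T_i$ or $T_{i+1}$. Apply (23) with
$$P=T_i+T_{i+1},\qquad P'=T'_{i+1}-T_i,\qquad\Theta=(T_i,T_{i+1}).$$
On the left, $F(P'|\Theta)\ge\phi_{i+1}-\tau$. On the right, the two vectors are
$$\frac{T_{i+1}+T'_{i+1}}{\sqrt2}\qquad\text{and}\qquad\frac{2T_i+T_{i+1}-T'_{i+1}}{\sqrt2}.$$
They are signed sums of $6\cdot3^i$ and $7\cdot3^i$ terms, all with coefficient $2^{i+1/2}$. By (F1) and (21), each has $F$ at most $\phi_{i+2}+\tau$. Hence
$$F(T_i+T_{i+1})\le2\phi_{i+2}-\phi_{i+1}+3\tau.$$

Now apply (22) with $Q=T_0+\dots+T_{i-1}$, $Q'=T_i$ and $Q''=T_{i+1}$:
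$$F(T_0+\dots+T_{i+1})-F(T_0+\dots+T_i)\le2\phi_{i+2}-\phi_{i+1}-\phi_i+5\tau.$$
Both sides telescope over $0\le i<a$. Using $\phi_1\ge0$ and $\phi_a\le\phi_{a+1}+\tau$, we get
$$F(T_0+\dots+T_a)\le2\phi_{a+1}+\phi_a-2\phi_1+5a\tau\le3\phi_{a+1}+(5a+1)\tau.$$
By (21), $F(\sum_{i\in\mathcal I}2^iU_i)$ exceeds the left side by at most $\tau$. With (25), it is therefore at most $3\phi(1,N)+(8a+5)\tau$. ∎
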